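\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}

\title{A short proof of Euclidean distance compression\\ via deep random features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leroux and Rademacher showed that a composition of random sign layers turns a set of $n$ unit vectors with minimum distance $m$ into short bit strings from which all squared distances can be recovered within a factor $1\pm\epsilon$. We give a short proof of their theorem, for the same map and the same estimator. It rests on two observations: each layer raises the minimum distance to at least its square root, and each decoding step at worst squares a multiplicative error.

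The proof also gives a stronger statement. The hypothesis $\epsilon<\min_{x\ne y}(1-|\langle x,y\rangle|)$ is not needed, and $O(\epsilon^{-2}\log n\,\log^2(4/m))$ bits per point suffice, where the original bound has exponent about $2.30$ on the last logarithm. The extension to the unit ball follows as well.
\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss lemma \cite{JL} reduces $n$ points in $\R^d$ to $O(\epsilon^{-2}\log n)$ real coordinates each, while keeping their squared distances within a factor $1\pm\epsilon$. If the aim is to save storage, these coordinates must still be rounded. Leroux and Rademacher \cite{LR} avoid rounding by using a nonlinear random map $\varphi_\ell$ whose values are already strings of bits. The map has $\ell$ layers, of widths $D_1,\dots,D_\ell$, and only the $N=D_\ell$ bits of the last layer are stored.

Their main result \cite[Theorem 2]{LR} concerns a set $S\subset S^{d-1}$ of $n\ge2$ points with minimum distance $m$, and an accuracy $0<\epsilon<\min_{x\ne y}(1-|\langle x,y\rangle|)$. For $\ell=\lceil\log_2\log_2\frac4m\rceil$ and an explicit choice of widths with\footnote{The bound is written with $\log\frac1m$ in \cite{LR}. We write $\log\frac4m$, as in the proof there, so that it makes sense for $m\ge1$. Theorem numbers and comparisons refer to the arXiv version of March 2024.}
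\[
N=\Theta\Bigl(\frac{\log n}{\epsilon^2}\Bigl(\log\frac4m\Bigr)^{2\log_2(\pi/\sqrt2)}\Bigr),
\]
it states that, with probability at least $(1-\frac2n)^\ell$, the sketch $\varphi_\ell(S)$ determines all squared distances in $S$ within a factor $1\pm\epsilon$.

We give a short proof of this result, in a form that allows any sufficiently large widths. Given $n$, $m$ and $\ell$, call the widths \emph{$\epsilon$-admissible} if
\begin{equation}\label{eq:widths}
D_j\ \ge\ m^{-2^{1-j}}\cdot\frac{192\cdot4^\ell\log n}{\epsilon^2}\qquad\text{for }j=1,\dots,\ell.
\end{equation}
The map $\varphi_\ell$ and the estimator $Q(x,y)$, which is computed from $\varphi_\ell(x)$ and $\varphi_\ell(y)$ alone, are those of \cite{LR}. They are defined in Section~\ref{sec:maps}.

\begin{restatable}{theorem}{spherethm}\label{thm:sphere}
Let $S\subset S^{d-1}$ have $n\ge2$ points and minimum distance $m<2$. Let $\ell=\lceil\log_2\log_2\frac4m\rceil$ and $0<\epsilon\le1$. If the widths of $\varphi_\ell$ are $\epsilon$-admissible, then with probability at least $(1-\frac1n)^\ell$,
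\[
(1-\epsilon)\|x-y\|^2\le Q(x,y)\le(1+\epsilon)\|x-y\|^2\qquad\text{for all }x,y\in S.
\]
The last width may be taken to be $N=\lceil768\cdot4^\ell\epsilon^{-2}\log n\rceil$, and then the sketch $\varphi_\ell(S)$ has $\Theta\bigl(\frac{n\log n}{\epsilon^2}\log^2\frac4m\bigr)$ bits.
\end{restatable}

The hypothesis of \cite[Theorem 2]{LR} forces $m<2$ and $\epsilon<1$, and the widths chosen there are $\epsilon$-admissible (Lemma~\ref{lem:widths}). So Theorem~\ref{thm:sphere} contains that theorem, for the very same random map. It also addresses two questions raised in \cite{LR}. The hypothesis tying $\epsilon$ to the inner products, which Leroux and Rademacher suggested might be weakened, can be dropped. The exponent $2\log_2(\pi/\sqrt2)\approx2.30$, which they asked about reducing, can be replaced by $2$.

For points in the unit ball $B^d$, one sketches the directions $\hat x=x/\|x\|$ and stores approximate norms.

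\begin{restatable}{theorem}{ballthm}\label{thm:ball}
Let $S\subset B^d\setminus\{0\}$ have $n\ge2$ points, let $\rho=\min_{x\in S}\|x\|^2$, and suppose that $m=\min_{x\ne y}\|\hat x-\hat y\|$ lies in $(0,2)$. Let $\ell=\lceil\log_2\log_2\frac4m\rceil$ and $0<\epsilon\le1$. For each $x\in S$ let $\nu_x$ be within $\tau=\sqrt\rho\,m\epsilon/24$ of $\|x\|$. If the widths of $\varphi_\ell$ are $(\epsilon/2)$-admissible, then with probability at least $(1-\frac1n)^\ell$,
\[
(1-\epsilon)\|x-y\|^2\le(\nu_x-\nu_y)^2+\nu_x\nu_y\,Q(\hat x,\hat y)\le(1+\epsilon)\|x-y\|^2\qquad\text{for all }x,y\in S.
\]
In particular, a sketch of $O\bigl(\frac{n\log n}{\epsilon^2}\log^2\frac4m+n\log\frac1\tau\bigr)$ bits suffices.
\end{restatable}

This contains \cite[Theorem 3]{LR}. There the norms are stored to within $\rho m^2\epsilon/48\le\tau$, and the map is the one for the sphere with $\epsilon/8$ in place of $\epsilon$. Its widths are $(\epsilon/8)$-admissible by Lemma~\ref{lem:widths}, hence $(\epsilon/2)$-admissible.

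\subsection{The maps $\varphi_\ell$ and the estimator}\label{sec:maps}

A \emph{layer} of width $D$ on $\R^k$ is the random map
\[
\varphi^D(u)=D^{-1/2}\bigl(\sign\langle u,Z_1\rangle,\dots,\sign\langle u,Z_D\rangle\bigr),
\]
where $Z_1,\dots,Z_D$ are independent standard Gaussian vectors in $\R^k$ and $\sign0=1$. Its values are unit vectors. Let $\varphi_0$ be the identity on $S^{d-1}$ and let $\varphi_j=\varphi^{D_j}\circ\varphi_{j-1}$, with independent layers.

Define $G:[0,4]\to[0,4]$ by $G(s)=4\sin^2(\pi s/8)$. Write $G_j$ for its $j$-fold iterate, with $G_0$ the identity. The estimator is
\[
Q(x,y)=G_\ell\bigl(\|\varphi_\ell(x)-\varphi_\ell(y)\|^2\bigr).
\]
In \cite{LR} it is written as $2-2g_\ell(\langle\varphi_\ell(x),\varphi_\ell(y)\rangle)$, where $g_\ell$ is the $\ell$-fold iterate of $g(t)=\sin(\pi t/2)$. The two formulas agree because $G(2-2t)=2-2g(t)$.

\subsection{Intuition behind the proof}

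A layer sends two unit vectors at angle $\theta$ to two unit vectors whose squared distance is close to $4\theta/\pi$. Since $\theta$ is at least the original distance and $4/\pi>1$, the minimum distance grows at least as fast as $m,\ m^{1/2},\ m^{1/4},\dots$. The input to the last layer is therefore separated by a constant, and that layer attains relative error $\eta$ with $O(\eta^{-2}\log n)$ bits.

The function $G$ undoes one layer. It is increasing and grows no faster than $s^2$, so it at worst squares a multiplicative error. An error $1\pm\eta$ made in layer $j$ passes through $G$ exactly $j$ times and becomes at worst $(1\pm\eta)^{2^j}$. Thus we can take $\eta$ of order $2^{-\ell}\epsilon$ in every layer.

\subsection{Previous analyses of random sign layers}

The construction and the estimator are due to Leroux and Rademacher, and we know of no earlier proof of their theorem other than their own. That proof tracks additive errors in inner products. It first propagates Hoeffding bounds through iterates of $\frac2\pi\arcsin$, whose derivative is unbounded at $\pm1$. This needs a lower bound on how far the iterates stay from $\pm1$, and a different tolerance in each layer \cite[Theorem 5, Lemma 10]{LR}. It then converts additive error to relative error through two estimates on $g_\ell'$ \cite[Theorems 6 and 7, Lemma 8]{LR}. We use relative error throughout and compare each layer only with its actual input. The monotonicity of $\sin z$ and of $(\sin z)/z$ then replaces all of these estimates.

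The probabilistic ingredients are known. The chance that a random hyperplane separates two vectors appears in Goemans and Williamson \cite{GW}, and Charikar \cite{Charikar} used it for sketching. Das, Gollapudi, Kumar and Panigrahy \cite[Section 3.1]{DGKP} observed that in a deep random sign network the Hamming distance between two inputs is a Markov chain with binomial steps. They used a Chernoff bound to show that a small distance grows like its square root at each layer. Jonasson, Steif and Zetterqvist \cite{JSZ} study the same chain in connection with noise sensitivity. Section~\ref{sec:construction} is a version of the growth argument of \cite{DGKP} with error $1\pm\eta$. Our contribution is to combine it with the multiplicative analysis of the decoder in Section~\ref{sec:recovery}.

\subsection{Other approaches to distance compression}

The map $\varphi_\ell$ encodes each point separately. An encoder that sees the whole set can use fewer bits: Indyk and Wagner \cite{IW} achieve $O(\epsilon^{-2}n\log n+n\log\log\frac4m)$. For encoding point by point, the communication lower bound of \cite{MWY}, discussed in \cite[Section 1.4]{LR}, is linear in $\log\frac1m$. We do not close the gap between the exponents $1$ and $2$.

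\subsection{Outline of the paper}

Section~\ref{sec:construction} shows that every layer has small relative error. Section~\ref{sec:recovery} multiplies these errors to prove Theorem~\ref{thm:sphere} and deduces Theorem~\ref{thm:ball}. The appendix contains the one inequality we need about $G$, and the check that the widths of \cite{LR} are admissible.

\subsection{Notation and preliminaries}

Logarithms without a subscript are natural. We write $a\in(1\pm\eta)b$ for $(1-\eta)b\le a\le(1+\eta)b$. The angle between unit vectors $u,v$ is $\theta(u,v)\in[0,\pi]$. Since $\|u-v\|=2\sin(\theta(u,v)/2)$,
\begin{equation}\label{eq:chord}
\theta(u,v)\ge\|u-v\|\qquad\text{and}\qquad G\bigl(\tfrac4\pi\theta(u,v)\bigr)=\|u-v\|^2.
\end{equation}
For $0<m<2$, the depth $\ell=\lceil\log_2\log_2\frac4m\rceil$ is at least $1$ and satisfies
\begin{equation}\label{eq:depth}
\log_2\tfrac4m\le2^\ell<2\log_2\tfrac4m,\qquad\text{hence}\qquad m^{-2^{1-\ell}}\le4^{1-2^{1-\ell}}<4.
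\end{equation}

We use two standard facts. First, for a standard Gaussian vector $Z$, the signs of $\langle u,Z\rangle$ and $\langle v,Z\rangle$ differ with probability $\theta(u,v)/\pi$ \cite{GW}. Second, a binomial random variable $X$ satisfies the Chernoff bound \cite[Theorem 2.1]{JLR}
\begin{equation}\label{eq:chernoff}
\prob\bigl(|X-\E X|>\eta\,\E X\bigr)\le2\exp\Bigl(-\frac{\eta^2\,\E X}{2+\eta}\Bigr)\qquad\text{for }\eta>0.
\end{equation}

\section{The layers of the maps $\varphi_\ell$}\label{sec:construction}

This section proves that all layers are accurate at once.

\begin{corollary}\label{cor:layers}
Under the hypotheses of Theorem~\ref{thm:sphere}, let $\eta=\epsilon/(3\cdot2^\ell)$. With probability at least $(1-\frac1n)^\ell$, for all distinct $x,y\in S$ and all $j=1,\dots,\ell$,
\[
\|\varphi_j(x)-\varphi_j(y)\|^2\in(1\pm\eta)\,\tfrac4\pi\,\theta\bigl(\varphi_{j-1}(x),\varphi_{j-1}(y)\bigr).
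\]
\end{corollary}

It comes from repeating the following statement about one layer.

\begin{lemma}\label{lem:layer}
Let $T$ be a set of $n\ge2$ unit vectors with pairwise distances at least $\mu>0$. Let $0<\eta\le\frac16$ and $D\ge21\mu^{-1}\eta^{-2}\log n$. With probability at least $1-\frac1n$, for all distinct $u,v\in T$,
\[
\|\varphi^D(u)-\varphi^D(v)\|^2\in(1\pm\eta)\,\tfrac4\pi\,\theta(u,v).
\]
In that event, $\varphi^D(T)$ consists of $n$ unit vectors with pairwise distances at least $\sqrt\mu$.
\end{lemma}

\begin{proof}
Fix distinct $u,v\in T$ and let $\theta=\theta(u,v)$, so that $\theta\ge\mu$ by \eqref{eq:chord}. The squared distance between their images is $4X/D$, where $X$ counts the coordinates in which the images differ. This count is binomial, with mean $D\theta/\pi\ge21\log n/(\pi\eta^2)$. Since $21>3\pi(2+\eta)$, the bound \eqref{eq:chernoff} shows that $X\in(1\pm\eta)D\theta/\pi$ except with probability at most $2n^{-3}$. A union bound over the $\binom n2$ pairs gives the first claim. The second follows from $(1-\eta)\frac4\pi\theta\ge\frac{10}{3\pi}\mu>\mu$.
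\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layers}]
Apply Lemma~\ref{lem:layer} for $j=1,\dots,\ell$ in turn, with $T=\varphi_{j-1}(S)$ and $\mu=m^{2^{1-j}}$. We have $\eta\le\frac16$, and \eqref{eq:widths} gives the required width because $21\eta^{-2}=189\cdot4^\ell\epsilon^{-2}$. The required separation holds for $j=1$ by the definition of $m$, and for $j>1$ whenever the previous application succeeded. Layer $j$ is independent of the earlier layers. So, conditionally on their success, it succeeds with probability at least $1-\frac1n$.
\end{proof}

\section{The recovery of squared distances}\label{sec:recovery}

The rest of the argument is deterministic. We recall each theorem before proving it.

\spherethm*

\begin{proof}
Assume the event of Corollary~\ref{cor:layers}. Since $Q(x,x)=0$, we may fix distinct $x,y\in S$. Put
\[
s_j=\|\varphi_j(x)-\varphi_j(y)\|^2,\qquad t_j=\tfrac4\pi\,\theta\bigl(\varphi_{j-1}(x),\varphi_{j-1}(y)\bigr).
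\]
We have $s_j\in(1\pm\eta)t_j$, and $G(t_j)=s_{j-1}$ by \eqref{eq:chord}. As $s_0>0$, all these numbers lie in $(0,4]$, and
\[
\frac{Q(x,y)}{\|x-y\|^2}=\frac{G_\ell(s_\ell)}{G_0(s_0)}=\prod_{j=1}^\ell\frac{G_j(s_j)}{G_{j-1}(s_{j-1})}=\prod_{j=1}^\ell\frac{G_j(s_j)}{G_j(t_j)}.
\]
By Lemma~\ref{lem:ratio}, the $j$th factor lies between $(1-\eta)^{2^j}$ and $(1+\eta)^{2^j}$. The exponents sum to less than $2^{\ell+1}$, and $2^{\ell+1}\eta=2\epsilon/3$. Hence the product is at least $1-2\epsilon/3$ and at most $e^{2\epsilon/3}\le2^\epsilon\le1+\epsilon$.

By \eqref{eq:depth}, the stated $N$ satisfies \eqref{eq:widths} for $j=\ell$, and $4^\ell=\Theta(\log^2\frac4m)$. The sketch has $nN$ bits.
\end{proof}

\ballthm*

\begin{proof}
Apply Theorem~\ref{thm:sphere} to the directions with accuracy $\epsilon/2$, and assume its conclusion. The case $x=y$ is trivial, so fix distinct $x,y\in S$. Then
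\[
\|x-y\|^2=A+B,\qquad\text{where }A=(\|x\|-\|y\|)^2\text{ and }B=\|x\|\|y\|\|\hat x-\hat y\|^2\ge\rho m^2.
\]
In particular $\tau\le\epsilon\|x-y\|/24$, which gives
\[
\bigl|(\nu_x-\nu_y)^2-A\bigr|\le4\tau\sqrt A+4\tau^2\le\Bigl(\frac\epsilon6+\frac{\epsilon^2}{144}\Bigr)\|x-y\|^2\le\frac\epsilon5\|x-y\|^2.
\]
Since $m<2$, we also have $\nu_x\in(1\pm\frac\epsilon{12})\|x\|$, and likewise for $y$. So $\nu_x\nu_yQ(\hat x,\hat y)/B$ lies between
\[
(1-\tfrac\epsilon{12})^2(1-\tfrac\epsilon2)\ge1-\tfrac{2\epsilon}3\qquad\text{and}\qquad(1+\tfrac\epsilon{12})^2(1+\tfrac\epsilon2)\le1+\tfrac{4\epsilon}5.
\]
(By convexity, the last inequality need only be checked at $\epsilon=0$ and $\epsilon=1$.) As $B\le\|x-y\|^2$, the two errors add up to at most $\epsilon\|x-y\|^2$. Rounding each norm to a multiple of $\tau$ costs $O(\log\frac1\tau)$ further bits per point.
\end{proof}

\appendix
\section{Technical lemmas}

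\begin{lemma}\label{lem:ratio}
For $s,t\in(0,4]$ and $j\ge0$, the ratio $G_j(s)/G_j(t)$ lies between $1$ and $(s/t)^{2^j}$.
\end{lemma}

\begin{proof}
Taking reciprocals if necessary, assume $s\ge t$. On $(0,\pi/2]$ the function $\sin z$ is positive and increasing, while $(\sin z)/z$ is decreasing. So $G$ maps $(0,4]$ into itself and $1\le G(s)/G(t)\le(s/t)^2$. Apply this $j$ times.
\end{proof}

The last lemma is not used in the proofs above. It serves only to show that they cover the particular map of \cite{LR}. For the sphere, the proofs of Theorems 2, 5 and 6 there choose
\begin{equation}\label{eq:LRwidths}
D_j=\Bigl\lceil c_j\,4^{\ell-j}\,r^{6((2/3)^j-(2/3)^\ell)}\,\delta^{-2}\log n\Bigr\rceil,
\qquad
\delta=\frac{\epsilon}{4\sqrt2}\Bigl(\frac{\sqrt2}\pi\Bigr)^\ell,
\end{equation}
where $c_1=6$, $c_j=24$ for $j\ge2$, and $r=\max_{x\ne y}2/\sqrt{1-|\langle x,y\rangle|}$.\footnote{For $\ell\ge2$ this gives $N=\lceil768(\pi^2/2)^\ell\epsilon^{-2}\log n\rceil$, in agreement with \cite[Theorem 6]{LR} at accuracy $\epsilon/4$. The proof of \cite[Theorem 2]{LR} prints $384$ instead. That value of $N$ also satisfies \eqref{eq:widths}, by \eqref{eq:depth} and $4^{1-2^{1-\ell}}\le2(\pi^2/8)^\ell$. The latter is checked directly for $\ell\le3$, and for $\ell\ge4$ its right side exceeds $4$.}

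\begin{lemma}\label{lem:widths}
Let $S$, $m$, $\ell$ and $\epsilon$ be as in Theorem~\ref{thm:sphere}, and suppose $r<\infty$. Then the widths \eqref{eq:LRwidths} are $\epsilon$-admissible.
\end{lemma}

\begin{proof}
Since $\pi^2/2>4$, we have $6\delta^{-2}\ge192\cdot4^\ell\epsilon^{-2}$. So it suffices to show that
\[
\frac{c_j}6\,r^{6((2/3)^j-(2/3)^\ell)}\ge m^{-2^{1-j}}.
\]
Clearly $r\ge1$, and a closest pair shows that $r\ge1/m$. If $j<\ell$, the exponent of $r$ is at least $2(2/3)^j\ge2^{1-j}$, and the inequality follows. If $j=\ell$, it follows from \eqref{eq:depth}, which bounds the right side by $1$ when $\ell=1$ and by $4$ otherwise.
\end{proof}

\end{document}
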